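# Distribution-Free Learning in Inventory Competition with Repeated Substitution

Claude

*Autonomous unpublished manuscript*

Several firms stock substitutable products and observe only their own sales. Zeinalzadeh, Alptekinoğlu and Arslan showed that two stochastic gradient rules lead such firms to Nash equilibrium when a customer who meets a stockout tries at most one other firm and demand is continuous with full support. We let customers try any number of times, switching in fixed proportions that do not increase from one attempt to the next. One extra attempt can defeat both rules. In a seven-firm market with a positive demand density, they converge to the unique equilibrium with probability zero for every common step size $t^{-p}$, $1/2<p\le1$. We give a rule that cuts stock at full speed but damps sustained increases, and prove that it converges with probability one to a single equilibrium under iid demand. If the switching matrix has spectral radius below one, this holds for every demand distribution, even when equilibria are not unique. If demand has a positive density, it holds for every switching matrix. When the spectral radius is below one and total demands have densities bounded above and below near equilibrium, a fixed choice of parameters gives an almost sure error of $O(\log t/\sqrt t)$.

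*Key words:* inventory competition, repeated substitution, learning, equilibrium

## 1. Introduction

We ask whether firms that see nothing but their own sales can learn equilibrium inventory levels when disappointed customers keep searching.

The closest work is the manuscript of Zeinalzadeh, Alptekinoğlu and Arslan, cited below as ZAA. Building on Burnetas and Smith (2000), it proves almost sure convergence of two gradient rules in the model of Parlar (1988) and Netessine and Rudi (2003), where a customer switches at most once. Zeinalzadeh et al. (2012) study two firms that observe their total demands. Jordan et al. (2024) obtain a mean-square rate of $O(\log^3t/t)$ in strongly monotone games, including a multi-retailer newsvendor example. Köck et al. (2026) establish strict monotonicity for two-retailer games. These guarantees rest on contraction or monotonicity, and both can fail once customers switch twice. Richer substitution has been studied in one-shot games (Lippman and McCardle 1997, Mahajan and van Ryzin 2001, Bansal and Nagarajan 2022), but we know of no learning guarantee for many heterogeneous firms in that setting.

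We extend the convergence theorem of ZAA to arbitrarily many switches. When the switching matrix has spectral radius below one, we also remove all conditions on the demand distribution. The extension needs a change in the learning rule, since it is false for the original rules (Proposition 2). The new rule is deterministic and can be the same for all firms.

Several ingredients have precedents. Unequal speeds for different kinds of adjustment appear in Chiu and Jain (1989) and Bowling and Veloso (2002), and two-time-scale stochastic approximation in Borkar (1997). Our weighting of inventories is familiar from queueing networks (Harrison and Reiman 1981). The induction in Claim 4 is modeled on oscillation inequalities for reflected paths (Bernard and El Kharroubi 1991, Williams 1998).

Throughout, $\|\cdot\|$ is the 1-norm and $\rho(\cdot)$ is the spectral radius. Inequalities and positive parts $(\cdot)^+$ of vectors and matrices are taken entrywise. We write $y_{-i}$ for $y$ without its $i$th entry, $I\{\cdot\}$ for an indicator, $\mathbf 1$ for the all-ones vector and $\mathbf I$ for the identity matrix.

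## 2. Model

### 2.1. One-Shot Inventory Competition Model

Firm $i\in\{1,\dots,N\}$ stocks $y_i\ge0$ units at unit cost $c_i$, sells at price $r_i$, and salvages leftovers at $q_i$. First-choice demand is a random vector $d\in\mathbb R_+^N$, whose entries may be dependent.

Customers are served in rounds. Of those whose $k$th failed attempt occurs at firm $j$, a fraction $\alpha^{(k)}_{i,j}$ tries firm $i$ next, and those who try no firm leave. The cumulative arrivals through round $k$ therefore satisfy $X^{-1}=0$, $X^0=d$, and

$$X^k=X^{k-1}+\alpha^{(k)}\big[(X^{k-1}-y)^+-(X^{k-2}-y)^+\big],\qquad k\ge1. \tag{1}$$

**Assumption 1.** *$q_i<c_i<r_i$ for all $i$, and $\alpha:=\alpha^{(1)}\ge\alpha^{(2)}\ge\cdots\ge0$. The matrix $\alpha$ has zero diagonal and column sums at most one.*

The model of ZAA is the case $\alpha^{(2)}=0$. Taking $\alpha^{(k)}=\alpha$ for all $k$ gives a fluid form of the Markov chain choice model of Blanchet et al. (2016). As in that model, a customer may revisit a firm.

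The total demand $\bar d_i(y_{-i})$ is the limit of the nondecreasing sequence $X_i^k$ computed with $y_i=\infty$. This computation agrees with (1) up to and including the first round in which $X_i^k>y_i$. Hence firm $i$ sells $\min(y_i,\bar d_i)$, and its expected profit is

$$g_i(y)=(r_i-c_i)y_i-(r_i-q_i)E\big[(y_i-\bar d_i(y_{-i}))^+\big].$$

Put $\gamma_i:=(r_i-c_i)/(r_i-q_i)$. The best responses of firm $i$ form the interval with endpoints

$$b_i^L(y):=\min\{\xi:P[\bar d_i(y_{-i})\le\xi]\ge\gamma_i\},\qquad b_i^U(y):=\inf\{\xi:P[\bar d_i(y_{-i})\le\xi]>\gamma_i\}.$$

Let $R_i^L(y):=y_i-b_i^L(y)$ and $R_i^U(y):=y_i-b_i^U(y)$. Then $y$ is a Nash equilibrium exactly when $R_i^U(y)\le0\le R_i^L(y)$ for all $i$.

**Assumption 2.** *At least one of the following holds.*

*(a) $\rho(\alpha)<1$.*

*(b) Every nonempty open box in $\mathbb R_+^N$ has positive probability under $d$, and no $\bar d_i(y_{-i})$ has an atom.*

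Condition (a) says that no group of firms keeps all of its turned-away customers within the group. It allows discrete, bounded and heavy-tailed demand. Condition (b) holds whenever $d$ has a positive density, because $\bar d_i-d_i$ does not depend on $d_i$.

The two properties in (b) are the ones used in the proofs of ZAA. Their stated hypothesis, a continuous and strictly increasing joint distribution function, does not by itself give a unique equilibrium. For example, take $\alpha=0$, $\gamma_1=1/2$, $d_1$ uniform on $[0,1]\cup[2,3]$, and an independent exponential $d_2$. This example is covered by (a).

**Proposition 1.** *Under Assumptions 1 and 2, an equilibrium exists. If every firm has a unique best response at some equilibrium $y^*$, then there is no other equilibrium. In particular, the equilibrium is unique under Assumption 2(b).*

*Proof.* By Claim 1 in Appendix A, $b^U$ is continuous and bounded, so Brouwer's theorem gives an equilibrium. Suppose $y\ne y^*$ is a second equilibrium. Then $R^U(y)\le0=R^U(y^*)$ and $R^L(y^*)=0\le R^L(y)$. Claim 2, applied to each family, gives $V(y^*-y)>0$ and $V(y-y^*)>0$ for a linear function $V$, which is impossible. Under (b), best responses are unique by Claim 1. ∎

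### 2.2. Repeated Inventory Competition Model

The game is played in periods $t=1,2,\dots$, and leftovers are salvaged after each period. Firm $i$ knows $\gamma_i$, its past levels $y_{i,t}$, and its past sales $S_{i,t}$. It knows nothing about demand, the switching matrices, or the other firms.

**Assumption 3.** *The first-choice demand vectors $d_1,d_2,\dots$ of successive periods are iid.*

## 3. Learning in Repeated Inventory Competition

Given the past, the observable quantity $\gamma_i-I\{S_{i,t}<y_{i,t}\}$ has mean $h_i(y_t)$, where

$$h_i(y):=\gamma_i-P[\bar d_i(y_{-i})<y_i].$$

Up to a positive factor, this is the marginal profit of firm $i$. The two rules of ZAA are

$$y_{i,t+1}=\big(y_{i,t}+a_t(\gamma_i-I\{S_{i,t}<y_{i,t}\})\big)^+, \tag{2}$$

$$y_{i,t+1}=y_{i,t}+a_ty_{i,t}(\gamma_i-I\{S_{i,t}<y_{i,t}\}). \tag{3}$$

Neither survives a second switch.

**Proposition 2.** *Fix $K\in\{2,3,\dots,\infty\}$. There is a seven-firm market satisfying Assumptions 1, 2(a), 2(b) and 3, with a positive demand density, $\alpha^{(k)}=\alpha$ for $k\le K$, and $\alpha^{(k)}=0$ for $k>K$, that has the following property. If all firms use (2), or all use (3), with $a_t=t^{-p}$ and $1/2<p\le1$, then $y_t$ converges to the unique equilibrium with probability zero.*

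The proof is in Appendix D. One added unit of stock reduces marginal demand at two downstream firms. Both react, and the correction grows as it travels around the market.

Some structure does remain. If every firm that lowers its stock stays at its largest best response, then a weighted total of all inventories must rise (Claim 2). This suggests a rule that removes overstock much faster than rivals can create it. Simply shrinking all upward steps would change the quantile being learned, so the rule must separate noise from sustained growth.

Each firm keeps a ceiling $z_{i,t}\ge y_{i,t}$, starting from $z_{i,1}=y_{i,1}$, and updates as follows:

$$\begin{aligned}
x_{i,t}&=\big(y_{i,t}+a_{i,t}(\gamma_i-I\{S_{i,t}<y_{i,t}\})\big)^+,\qquad u_{i,t}=(x_{i,t}-z_{i,t})^+,\\
y_{i,t+1}&=x_{i,t}-(1-\epsilon_{i,t})u_{i,t},\\
z_{i,t+1}&=\min\{z_{i,t}+\epsilon_{i,t}u_{i,t},\ y_{i,t+1}+v_{i,t+1}\}.
\end{aligned} \tag{4}$$

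Below the ceiling, the firm follows (2). Of any proposed move above the ceiling, it accepts only the fraction $\epsilon_{i,t}$. The ceiling is never more than $v_{i,t}$ above the current level. Setting $\epsilon_{i,t}\equiv1$ gives back (2).

**Assumption 4.** *The sequences $a_{i,t}>0$, $\epsilon_{i,t}\in(0,1]$ and $v_{i,t}>0$ are deterministic and satisfy the following.*

*(a) For each $i$, $\sum_t\epsilon_{i,t}a_{i,t}=\infty$ and $v_{i,t}\to0$. For large $t$, both $\epsilon_{i,t}$ and $v_{i,t}$ are nonincreasing, and $v_{i,t}^2\ge(\log t)\sum_{n\ge t}a_{i,n}^2$.*

*(b) $\epsilon_{j,t}a_{j,t}/a_{i,t}\to0$ for all $i,j$.*

For instance, every firm may use $a_t=1/t$, $\epsilon_t=1/\log t$ and $v_t=\log t/\sqrt t$ for $t\ge3$. The main result is proved in Appendix B.

**Theorem 1.** *Let Assumptions 1–4 hold, and let all firms follow (4) from arbitrary initial levels. With probability one, $y_t$ converges to a Nash equilibrium of the one-shot game. If $\alpha^{(2)}=0$, Assumption 4(b) is not needed.*

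The limit may be random when there are several equilibria. The last sentence of the theorem includes the undamped rule (2) in the model of ZAA. For that rule, the proof uses only $\sum_ta_{i,t}=\infty$ and $\sum_ta_{i,t}^2<\infty$ in place of Assumption 4.

Under a local condition on demand, damping costs little in asymptotic speed.

**Assumption 5.** *There are an equilibrium $y^*$ and constants $0<\zeta<\min_iy_i^*$ and $0<\underline f\le\bar f$ with the following property. Whenever $\|y-y^*\|\le\zeta$, each $\bar d_i(y_{-i})$ has a density with values in $[\underline f,\bar f]$ on $[y_i^*-\zeta,y_i^*+\zeta]$.*

**Theorem 2.** *Let Assumptions 1, 2(a), 3 and 5 hold. Let all firms follow (4) with*

$$a_t=\frac{(\log t)^{1/3}}t,\qquad\epsilon_t=(\log t)^{-1/6},\qquad v_t=\frac{\log t}{\sqrt t}\qquad(t\ge3).$$

*Then, with probability one,*

$$\|y_t-y^*\|=O\Big(\frac{\log t}{\sqrt t}\Big),\qquad\sum_{t\le T}\Big[\max_{\xi\ge0}g_i(\xi,y_{-i,t})-g_i(y_t)\Big]=O(\log^3T)\quad\text{for all }i.$$

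The proof is in Appendix C. The exponent $1/2$ is the one for estimating a single quantile from uncensored data. The implied constants depend on the market and the sample path, and we claim no finite-horizon bound. Markets that violate both parts of Assumption 2 are not covered by either theorem.

## Appendix A: Best Response Function

In this appendix $y,y'\in\mathbb R_+^N$ and $\delta:=y'-y$. The pair $(b_i,R_i)$ stands for either $(b_i^L,R_i^L)$ or $(b_i^U,R_i^U)$. We use the convention $0\cdot\infty=0$.

**Claim 1.** *Let Assumption 1 hold.*

1. *For every $d$, $d_i\le\bar d_i\le\|d\|$. Both $\bar d_i$ and $b_i$ are nonincreasing in $y_{-i}$ and change by at most $\sum_{j\ne i}|\delta_j|$ between $y$ and $y'$. In particular, $R_i$ is 1-Lipschitz.*
2. *If $m\in[0,\infty]^N$ satisfies $m=(\alpha m+\delta)^+$, then $\bar d_i(y_{-i})\le\bar d_i(y'_{-i})+(\alpha m)_i$ for every $d$. Consequently,*
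$$R_i(y')-R_i(y)\le\delta_i+(\alpha m)_i. \tag{5}$$
3. *If $R_i^U(y)\le0$, then $h_i(y)\ge0$. For each compact set $Y$ and each $\theta>0$, there is $\mu>0$ such that, on $Y$, $R_i^U\ge\theta$ implies $h_i\le-\mu$, and $R_i^L\le-\theta$ implies $h_i\ge\mu$.*
4. *Under Assumption 2(b), $b_i^L=b_i^U$. If moreover $\tau>0$ and $\bar d_i(y_{-i})\le\bar d_i(y'_{-i})+\tau$ for every $d$, then $b_i(y)<b_i(y')+\tau$.*

*Proof.* Summation by parts in (1) gives

$$X^k=d+\sum_{\ell=0}^{k-1}B^{k,\ell}(X^\ell-y)^+, \tag{6}$$

where $B^{k,\ell}=\alpha^{(\ell+1)}-\alpha^{(\ell+2)}$ for $\ell<k-1$ and $B^{k,k-1}=\alpha^{(k)}$. These matrices are nonnegative and sum to $\alpha$. Fix $i$, and run (6) with the overflow of firm $i$ set to zero. Any pointwise inequality between total demands passes to their quantiles.

1. Monotonicity and the lower bound follow from (6) by induction. Let $\tilde\alpha$ be $\alpha$ with column $i$ replaced by zeros. Induction also gives
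$$X^k\le\sum_{\ell=0}^k\tilde\alpha^\ell d,\qquad|X^k(y')-X^k(y)|\le\sum_{\ell=1}^k\tilde\alpha^\ell|\delta|.$$
The sum $\sum_{\ell\ge0}(\tilde\alpha^\ell)_{i,j}$ is the probability that a substochastic chain started at $j$ ever reaches $i$. It is therefore at most one, and the remaining bounds follow.

2. Suppose $X^\ell(y)-X^\ell(y')\le\alpha m$ for all $\ell<k$, as is true for $\ell=0$. In each of these rounds, the overflow at $y$ exceeds that at $y'$ by at most $(\alpha m+\delta)^+=m$. By (6), $X^k(y)-X^k(y')\le\alpha m$. Let $k\to\infty$.

3. The first statement follows from the definition of $b_i^U$. If $R_i^U(y)\ge\theta$ and $\|y'-y\|<\theta/2$, part 1 gives
$$P[\bar d_i(y'_{-i})<y'_i]\ge P[\bar d_i(y_{-i})\le y_i-\theta/2]>\gamma_i.$$
Cover the compact set $Y\cap\{R_i^U\ge\theta\}$ by finitely many such neighborhoods. The case $R_i^L\le-\theta$ is symmetric.

4. For $0\le\xi<\xi'$, the event $\{d_i>\xi,\ \|d\|<\xi'\}$ has positive probability. On it, $\bar d_i\in(\xi,\xi')$ whatever the inventories are. Hence quantiles are unique. Take $\xi=b_i(y')$ and $\xi'=\xi+\tau$. This event is disjoint from $\{\bar d_i(y'_{-i})\le\xi\}$, and both events imply $\bar d_i(y_{-i})\le\xi'$. So $P[\bar d_i(y_{-i})\le\xi']>\gamma_i$. Since there is no atom, $b_i(y)<\xi'$. ∎

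**Claim 2.** *Let Assumptions 1 and 2 hold. There is a linear function $V$ with $|V(\delta)|\le\|\delta\|$ and the following property. For each compact $Y\subset\mathbb R_+^N$ and each $\theta>0$, there is $\phi(\theta)>0$ such that, for $y,y'\in Y$,*

$$\|\delta\|\ge\theta\ \text{ and }\ \max\{\delta_i,\ R_i(y')-R_i(y)\}\ge-\phi(\theta)\ \text{ for all }i\quad\Longrightarrow\quad V(\delta)\ge\phi(\theta). \tag{7}$$

*Under Assumption 2(a), (7) holds on all of $\mathbb R_+^N$ with $\phi(\theta)=\kappa\theta$ for a constant $\kappa>0$.*

*Proof.* Assume (a). Put

$$\pi^T:=\mathbf 1^T(\mathbf I-\alpha)^{-1},\qquad\Lambda:=\max_i\pi_i\ge1,\qquad V(\delta):=\pi^T\delta/\Lambda.$$

Iterating $m\mapsto(\alpha m+\delta)^+$ from zero gives an increasing sequence bounded by $(\mathbf I-\alpha)^{-1}|\delta|$. Its limit $m$ is a fixed point. Write $\delta=(\mathbf I-\alpha)m-e$, where $e:=(-\alpha m-\delta)^+$.

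By (5) and $\alpha m\ge0$, the hypothesis of (7) gives $\delta+\alpha m\ge-\phi\mathbf 1$. Hence $\|e\|\le N\phi$, and

$$\pi^T\delta=\|m\|-\pi^Te\ge\|m\|-\Lambda N\phi,\qquad\|\delta\|\le2\|m\|+N\phi.$$

Thus $\Lambda V(\delta)\ge\theta/2-\tfrac32\Lambda N\phi$. This is at least $\Lambda\phi$ when $\phi=\theta/(5\Lambda N)$.

Now assume (b), and put $V(\delta):=\sum_i\delta_i$. By compactness and continuity, it suffices to prove $V(\delta)>0$ when $\delta\ne0$ and $\max\{\delta_i,R_i(y')-R_i(y)\}\ge0$ for all $i$.

For $0<\lambda<1$, let $m^\lambda$ be the fixed point of the contraction $m\mapsto(\lambda\alpha m+\delta)^+$. It is nondecreasing in $\lambda$. Its limit $m\in[0,\infty]^N$ as $\lambda\uparrow1$ satisfies $m=(\alpha m+\delta)^+$.

Consider an index with $m_i=0$, so that $\delta_i+(\alpha m)_i\le0$. If $\delta_i<0$, parts 2 and 4 of Claim 1 with $\tau=-\delta_i$ give $R_i(y')<R_i(y)$, contrary to the hypothesis. Hence $\delta_i=(\alpha m)_i=0$.

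For $\lambda$ close to one, $m^\lambda$ has the same support as $m$. Therefore $m^\lambda=\lambda\alpha m^\lambda+\delta$ in every coordinate, and $m^\lambda\ne0$. Summing the coordinates gives $V(\delta)\ge(1-\lambda)\|m^\lambda\|>0$. ∎

## Appendix B: Proof of Theorem 1

From here on, $R_i:=R_i^U$. A sum over $n$ without limits runs over $s\le n<t$.

### B.1. Convergence of the process (4)

The proof uses two claims, which are proved in B.2 and B.3. The first concerns a single firm, whose index we suppress. We write $h_n$ for $h_i(y_n)$.

**Claim 3.** *Let Assumptions 1, 3 and 4(a) hold. With probability one, the following hold for all sufficiently large $s$ and all $t>s$:*

$$y_t-y_s\le v_s+\sum\epsilon_na_n; \tag{8}$$

$$y_t-y_s\le v_s+\sum a_nh_n\qquad\text{if }y_n>0\text{ for }s<n\le t; \tag{9}$$

$$y_t-y_s\le2v_s+\epsilon_s\sum a_nh_n^+\qquad\text{if }y_n>0\text{ for }s<n\le t; \tag{10}$$

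$$y_t-y_s\ge-4v_s+\sum\epsilon_na_nh_n\qquad\text{if }h_n\ge0\text{ for }s\le n<t. \tag{11}$$

The second claim is deterministic. Call a finite sequence $y^0,\dots,y^M$ an *$\eta$-path* if

- (P1) consecutive points are within distance $\eta$;
- (P2) $R_i(y^n)\le\eta$ for all $i$ and $n$;
- (P3) $y_i^t\ge y_i^s-\eta$ whenever $s\le t$ and $R_i(y^n)<-\eta$ for all $s\le n\le t$.

**Claim 4.** *Suppose that the functions $R_i$ are 1-Lipschitz on a set $Y$, that $V$ is linear with $|V(\delta)|\le\|\delta\|$, and that (7) holds on $Y$. For each $\theta>0$ there is $\eta>0$, depending only on $\theta$, $N$ and the function $\phi$, such that every $\eta$-path in $Y$ with $\|y^M-y^0\|\ge\theta$ satisfies $V(y^M-y^0)\ge\eta$. Every smaller positive $\eta$ has the same property.*

Fix a sample path on which Claim 3 holds for all firms. Note that $|y_{i,t+1}-y_{i,t}|\le a_{i,t}\le v_{i,t}\to0$ for large $t$.

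*Step 1: the levels are bounded.* Choose $H>0$ with $P[\|d\|<H]\ge\max_i\gamma_i$. Then $h_i(y)\le0$ whenever $y_i\ge H$. Applying (9) to each excursion of $y_{i,t}$ above $H$ shows that $y_t$ stays in a compact set $Y$.

*Step 2: overstock vanishes.* Fix $i$ and $\theta>0$, and take $\mu$ from Claim 1. Suppose that $s$ is large and $R_i(y_n)\ge\theta$ for $s\le n\le t$. Then $y_{i,n}>0$ in these periods. By Claim 1, (8), (9) and Assumption 4(b),

$$\begin{aligned}
R_i(y_t)-R_i(y_s)&\le y_{i,t}-y_{i,s}+\sum_{j\ne i}(y_{j,t}-y_{j,s})^+\\
&\le\sum_jv_{j,s}-\frac\mu2\sum a_{i,n}.
\end{aligned} \tag{12}$$

Since $\sum_ta_{i,t}=\infty$, every such stretch of periods ends. Late maximal stretches begin with $R_i\le\theta+o(1)$, and by (12) $R_i$ rises by only $o(1)$ during them. As $\theta$ is arbitrary, $\limsup_tR_i(y_t)\le0$.

*Step 3: the levels converge.* For any $\eta>0$, all sufficiently late segments of $(y_t)$ are $\eta$-paths. Indeed, (P1) holds because the steps vanish, (P2) is Step 2, and (P3) follows from (11) and part 3 of Claim 1.

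If $(y_t)$ were not Cauchy, there would be $\theta>0$ and periods $t_1<t_2<\cdots$ with $\|y_{t_{k+1}}-y_{t_k}\|\ge\theta$. By Claims 2 and 4, $V(y_{t_k})$ would eventually increase by a fixed positive amount at each $k$. This contradicts Step 1.

*Step 4: the limit is an equilibrium.* Let $y_t\to y$. If $R_i^L(y)<0$, then eventually $h_i(y_t)\ge\mu>0$, and (11) forces $y_{i,t}\to\infty$. If $R_i^U(y)>0$, then (9) similarly forces $y_{i,t}\to-\infty$. Neither is possible.

*The case $\alpha^{(2)}=0$ without Assumption 4(b).* Steps 1 and 4 did not use 4(b). We replace Steps 2 and 3 by a bounding argument in the manner of Milgrom and Roberts (1990). Let $\underline y$ and $\overline y$ be the coordinatewise lower and upper limits of $y_t$, and put $\delta:=\overline y-\underline y$.

Suppose $\delta_i>0$. If $\overline y_i>b_i^U(\underline y)$, there is an open interval inside $(\underline y_i,\overline y_i)$ such that $h_i(y_t)\le0$ whenever $t$ is large and $y_{i,t}$ lies in it. By (9), this interval cannot be crossed upward infinitely often, a contradiction. Hence $\overline y_i\le b_i^U(\underline y)$. In the same way, (11) gives $\underline y_i\ge b_i^U(\overline y)$. With a single switch, it follows that

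$$\delta_i\le b_i^U(\underline y)-b_i^U(\overline y)\le(\alpha\delta)_i.$$

So $\delta\le\alpha\delta$, which gives $\delta=0$ under Assumption 2(a). Under 2(b), part 4 of Claim 1 makes the last inequality strict whenever $\delta_i>0$. Summing over $i$ again gives $\delta=0$. ∎

### B.2. Proof of Claim 3

Let $\xi_n:=\gamma_i-I\{S_n<y_n\}-h_n$. These are martingale differences, each confined to a predictable interval of length one. The maximal form of Hoeffding's (1963) inequality and Assumption 4(a) give, for large $s$,

$$P\Big[\sup_{t>s}\Big|\sum a_n\xi_n\Big|>v_s\Big]\le2\exp\Big(-\frac{2v_s^2}{\sum_{n\ge s}a_n^2}\Big)\le\frac2{s^2}.$$

By the Borel–Cantelli lemma, almost surely,

$$\Big|\sum a_n\xi_n\Big|\le v_s\qquad\text{for all large }s\text{ and all }t>s. \tag{13}$$

Write $x_n-y_n=D_n+a_n\xi_n$. Then $D_n\ge a_nh_n$, with equality if $y_{n+1}>0$. The gap $w_n:=z_n-y_n$ lies in $[0,v_n]$ and satisfies

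$$w_{n+1}=\min\{w_n-(x_n-y_n)+u_n,\ v_{n+1}\}. \tag{14}$$

The first entry of this minimum is zero whenever $u_n>0$.

We first show that

$$\sum u_n\le v_s+\sum D_n^+. \tag{15}$$

Divide the periods $s,\dots,t-1$ into blocks, starting a new block at each $n$ with $w_n=v_n$. Consider a block that starts at $n_0$ and whose last period with $u_n>0$ is $n_1$. For $n_0\le n\le n_1$, the minimum in (14) equals its first entry, and $w_{n_1+1}=0$. Summing (14) and using (13),

$$\sum_{n=n_0}^{n_1}u_n=\sum_{n=n_0}^{n_1}(x_n-y_n)-w_{n_0}\le\sum_{n=n_0}^{n_1}D_n^++v_{n_0}-w_{n_0}.$$

The term $v_{n_0}-w_{n_0}$ is at most $v_s$ for the first block and is zero for the others. This proves (15).

By (4), $y_t\le z_t\le y_s+v_s+\sum\epsilon_nu_n$. Together with $u_n\le a_n$ this gives (8), and together with (15) it gives (10). Inequality (9) follows from $y_{n+1}\le x_n$ and (13).

For (11), the hypothesis gives $D_n\ge0$. By (13) and (15),

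$$y_t-y_s=\sum(x_n-y_n)-\sum u_n+\sum\epsilon_nu_n\ge-2v_s+\sum\epsilon_nu_n.$$

By (14), $u_n\ge D_n+(a_n\xi_n+w_{n+1}-w_n)$. Every partial sum of the bracketed terms, starting from $s$, is at least $-2v_s$. The weights $\epsilon_n\le1$ are nonincreasing, so summation by parts gives $\sum\epsilon_nu_n\ge\sum\epsilon_nD_n-2v_s$. This proves (11). ∎

When $\epsilon_n\equiv1$, the ceiling plays no role. Then (9) and (11) hold directly with $v_s$ replaced by the random bound $\sup_{t>s}|\sum a_n\xi_n|$, which tends to zero whenever $\sum_ta_t^2<\infty$. Only these two inequalities were used in the case $\alpha^{(2)}=0$.

### B.3. Proof of Claim 4

For a set $A$ of firms, call an $\eta$-path an *$(\eta,A)$-path* if $y_i^t\ge y_i^s-\eta$ for all $i\notin A$ and all $s\le t$. This property passes to subpaths and to larger values of $\eta$. The *gain* of a subpath is the change in $V$ along it, and its *displacement* is the distance between its endpoints.

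We prove by induction on $k$ that there is $\eta_k(\theta)>0$ with the following property: if $|A|\le k$, every $(\eta_k(\theta),A)$-path of displacement at least $\theta$ gains at least $\eta_k(\theta)$. The case $k=N$ is the claim. For $k=0$, (7) gives $\eta_0=\phi$.

Let $k\ge1$. Given $\theta>0$, set $\lambda:=\min\{\theta,\phi(\theta)/4\}$, and consider an $(\eta,A)$-path with $\eta\le\min\{\lambda,\eta_{k-1}(\lambda)\}$. Call an index $n$ *tight* if $R_i(y^n)\ge-3\lambda$ for all $i\in A$. Starting from index $0$, cut the path into pieces as follows.

*From an index that is not tight,* advance to the first index at distance at least $\lambda$. Along this piece, all points are within $\lambda+\eta$ of its start. So some $i\in A$ has $R_i<-3\lambda+\lambda+\eta\le-\eta$ throughout. By (P3), the piece is an $(\eta,A\setminus\{i\})$-path, and it gains at least $\eta_{k-1}(\lambda)$. If no such index exists, the rest of the path is a final piece of displacement less than $\lambda$.

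*From a tight index,* jump to the last tight index, and then take one more step unless the path has ended. This happens at most once. Across the jump, $R_i$ falls by at most $3\lambda+\eta\le\phi(\theta)$ for $i\in A$, and $y_i$ falls by at most $\eta$ for $i\notin A$. By (7), the jump either has displacement less than $\theta$ or gains at least $\phi(\theta)$.

Apart from the pieces shown to have positive gain, there remain at most a jump of displacement less than $\theta$, one step, and a final piece. Their displacements total less than $3\theta$. Two conclusions follow.

1. The whole path gains at least $-3\theta$.
2. If the whole path has displacement at least $3\theta$, some piece gains at least $\chi:=\min\{\phi(\theta),\eta_{k-1}(\lambda)\}$.

Now decrease $\eta$ so that conclusion 1 also holds with $\chi/9$ in place of $\theta$, and so that $\eta\le\chi/3$. In the situation of conclusion 2, the subpaths before and after the distinguished piece each lose at most $\chi/3$. The total gain is then at least $\chi/3\ge\eta$. This value of $\eta$ serves as $\eta_k(3\theta)$. ∎

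## Appendix C: Proof of Theorem 2

The stated parameters satisfy Assumption 4. By Assumption 5, best responses at $y^*$ are unique. Proposition 1 and Theorem 1 then give $y_t\to y^*$ almost surely.

Near $y^*$, we have $R_i^L=R_i^U=R_i$, the signs of $h_i$ and $R_i$ are opposite, and

$$\underline f|R_i|\le|h_i|\le\bar f|R_i|,\qquad\kappa\|y-y^*\|\le\max_i|R_i(y)|\le\|y-y^*\|. \tag{16}$$

If the lower bound involving $\kappa$ failed, (7) would apply both from $y$ to $y^*$ and from $y^*$ to $y$, which is impossible.

Choose $\theta>0$ with $\theta+2\theta/\kappa<\kappa/2$. Let $\eta\le\theta$ be given by Claim 4 for this $\theta$ and the linear function $\phi$ of Claim 2. For any $\Delta>0$, the functions $R_i(\Delta\,\cdot)/\Delta$ satisfy the hypotheses of Claim 4 with the same $\phi$. Hence every $\eta\Delta$-path of displacement at least $\theta\Delta$ gains at least $\eta\Delta$.

Put $\Delta_t:=\sup_{n\ge t}\|y_n-y^*\|$ and $C:=6N/\eta$. We show that, for large $t$,

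$$\Delta_{3t}\le\max\{\Delta_t/2,\ Cv_t\}. \tag{17}$$

We may assume $\Delta:=\Delta_t>Cv_t$. All levels after period $t$ are positive when $t$ is large.

*Step 1: every segment after period $2t$ is an $\eta\Delta$-path.* Suppose $R_i\ge\eta\Delta/2$ throughout periods $s,\dots,s'$, where $s\ge t$. Use the first inequality of (12), with (9) for firm $i$ and (10) for the other firms. Together with (16), this gives

$$R_i(y_{s'})-R_i(y_s)\le2Nv_t-\Delta\Big(\frac{\underline f\eta}2-N\bar f\epsilon_t\Big)\sum_{n=s}^{s'-1}a_n.$$

For large $t$, the expression in parentheses is at least $\underline f\eta/4$. Since $\sum_{n=t}^{2t-1}a_n\to\infty$, no such stretch covers all of $t,\dots,2t$. Each step has norm at most $Nv_t$, so after period $2t$,

$$R_i\le\eta\Delta/2+3Nv_t\le\eta\Delta.$$

This is (P2). Properties (P1) and (P3) follow from $Nv_t\le\eta\Delta$, $4v_t\le\eta\Delta$ and (11).

*Step 2: the process comes close to $y^*$ by period $3t$.* Suppose $R_i(y_s)\le-2\theta\Delta$ for some $i$ and some $s\ge2t$. Until the process has moved a distance $\theta\Delta$ from $y_s$, we have $h_i\ge\underline f\theta\Delta$. By (11) and $4v_t\le\theta\Delta$, it completes this move within a span of periods over which $\sum\epsilon_na_n\le2/\underline f+1$.

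Each such move raises $V$ by at least $\eta\Delta$. After period $t$, $V$ stays in an interval of length $2\Delta$. So at most $2/\eta$ of these moves can follow one another.

Since $\sum_{n=2t}^{3t-1}\epsilon_na_n\to\infty$, for large $t$ some $s_0\in[2t,3t]$ has $R_i(y_{s_0})>-2\theta\Delta$ for all $i$. By Step 1 and (16), $\|y_{s_0}-y^*\|\le2\theta\Delta/\kappa$.

*Step 3: the process stays close.* For $s\ge s_0$, the segment from $s_0$ to $s$ either has displacement less than $\theta\Delta$ or has positive gain. Hence

$$V(y^*-y_s)\le(2\theta/\kappa+\theta)\Delta<\kappa\Delta/2.$$

Also, $R_i(y^*)-R_i(y_s)\ge-\eta\Delta\ge-\kappa\Delta/2$ for all $i$. If $\|y_s-y^*\|\ge\Delta/2$, then (7) would give $V(y^*-y_s)\ge\kappa\Delta/2$, a contradiction. This proves (17).

Because $v_t/v_{3t}\le\sqrt3<2$ and $\Delta_t$ is nonincreasing, iterating (17) yields $\Delta_t=O(v_t)$. Near $y^*$, the loss of firm $i$ relative to its best response is at most $(r_i-q_i)\bar fR_i^2/2$. This is $O(\log^2t/t)$, and summing over $t$ completes the proof. ∎

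## Appendix D: Proof of Proposition 2

We use Theorem 1 of Pemantle (1990) in the following local form. Let $a_t=t^{-p}$ with $1/2<p\le1$, and suppose that $y_{t+1}=y_t+a_t(F(y_t)+\xi_t)$ whenever $y_t$ is near $y^*$ and $t$ is large. Assume that:

- $F$ is smooth near $y^*$, $F(y^*)=0$, and the Jacobian of $F$ at $y^*$ has an eigenvalue with positive real part;
- in those periods, $\xi_t$ is a bounded martingale difference, and the conditional mean of $(e^T\xi_t)^+$ is bounded away from zero uniformly over unit vectors $e$.

Then $P[y_t\to y^*]=0$.

Index seven firms modulo 7. Let $\alpha_{j+1,j}=\beta:=0.95$, with all other entries zero, so that $\rho(\alpha)=0.95$.

*A base distribution.* Take independent random variables: $J$ uniform on the firms, $U$ uniform on $[-1/4,1/4]$, and $W_1,\dots,W_7$ uniform on $[0,0.01]$. Set

$$d_j=W_j+I\{j=J\}(1+\beta^{-1}+\beta^{-2}+U).$$

Let $y=\mathbf 1+\delta$ with $\|\delta\|\le0.01$. Firms $J$ and $J+1$ sell out, and firms $J+3,\dots,J+6$ have leftovers. The total demand of firm $J+2$ is

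$$1+\beta^2U+W_{J+2}+\beta W_{J+1}+\beta^2W_J-\beta\delta_{J+1}-\beta^2\delta_J.$$

Given $J$, this firm has leftovers with probability between $1/4$ and $3/4$. Since $\beta^2U$ has constant density $2/\beta^2$ on the relevant range,

$$P[\bar d_i<y_i]=\text{constant}+\frac2{7\beta^2}\big(\delta_i+\beta\delta_{i-1}+\beta^2\delta_{i-2}\big).$$

The Jacobian of $h$ is thus circulant. One of its eigenvalues has real part

$$-\frac2{7\beta^2}\Big(1+\beta\cos\frac{4\pi}7+\beta^2\cos\frac{8\pi}7\Big)>0,$$

because $\cos(4\pi/7)<-0.22$, $\cos(8\pi/7)<-0.9$, and $1-0.209-0.812<0$.

*A positive density.* With a small probability $\omega>0$, draw $d$ instead from the density $f(d)\propto\prod_j\exp(-d_j-1/d_j)$ on the open orthant. The mixture has a positive density there.

By (6), the event $\{\bar d_i<y_i\}$ has the form $\{d-y\in\Omega_i\}$ for a fixed set $\Omega_i$. Its probability under $f$ is $\int_{\Omega_i}f(y+x)\,dx$. This is smooth in $y$, because $f$, extended by zero, is smooth with integrable derivatives of all orders. For small $\omega$, the Jacobian of $h$ at $\mathbf 1$ therefore still has an eigenvalue with positive real part.

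Choose the costs so that $\gamma_i=P[\bar d_i(\mathbf 1_{-i})<1]$ under the mixture. Then $h(\mathbf 1)=0$, and $\mathbf 1$ is the unique equilibrium by Proposition 1.

*Nonconvergence.* Near $\mathbf 1$ and for large $t$, the projection in (2) is inactive. The mean fields of (2) and (3) are $h(y)$ and $\operatorname{diag}(y)h(y)$, which have the same Jacobian at $\mathbf 1$. The noise is bounded.

Given a Euclidean unit vector $e$, choose $j$ with $|e_j|\ge7^{-1/2}$. With probability $(1-\omega)/7$, demand comes from the base distribution and $J=j-2$. On this event, $e^T\xi_t$ takes two values at least $0.99|e_j|$ apart, each with conditional probability at least $1/4$. The conditional mean of $|e^T\xi_t|$ is therefore bounded away from zero. The same is true of $(e^T\xi_t)^+$, whose conditional mean is half as large. Pemantle's theorem now applies to both rules. ∎

## References

Bansal, S., M. Nagarajan. 2022. A Monge sequence-based approach to characterize the competitive newsvendor problem. *Operations Research* **70** 805–814.

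Bernard, A., A. El Kharroubi. 1991. Régulations déterministes et stochastiques dans le premier "orthant" de $\mathbb R^n$. *Stochastics and Stochastics Reports* **34** 149–167.

Blanchet, J., G. Gallego, V. Goyal. 2016. A Markov chain approximation to choice modeling. *Operations Research* **64** 886–905.

Borkar, V. S. 1997. Stochastic approximation with two time scales. *Systems & Control Letters* **29** 291–294.

Bowling, M., M. Veloso. 2002. Multiagent learning using a variable learning rate. *Artificial Intelligence* **136** 215–250.

Burnetas, A. N., C. E. Smith. 2000. Adaptive ordering and pricing for perishable products. *Operations Research* **48** 436–443.

Chiu, D.-M., R. Jain. 1989. Analysis of the increase and decrease algorithms for congestion avoidance in computer networks. *Computer Networks and ISDN Systems* **17** 1–14.

Harrison, J. M., M. I. Reiman. 1981. Reflected Brownian motion on an orthant. *Annals of Probability* **9** 302–308.

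Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* **58** 13–30.

Jordan, M. I., T. Lin, Z. Zhou. 2024. Adaptive, doubly optimal no-regret learning in strongly monotone and exp-concave games with gradient feedback. arXiv:2310.14085.

Köck, K., F. R. Pieroth, M. Bichler. 2026. Deep reinforcement learning finds Bayes–Nash equilibrium in competitive newsvendor problems. *International Conference on Machine Learning*.

Lippman, S. A., K. F. McCardle. 1997. The competitive newsboy. *Operations Research* **45** 54–65.

Mahajan, S., G. van Ryzin. 2001. Inventory competition under dynamic consumer choice. *Operations Research* **49** 646–657.

Milgrom, P., J. Roberts. 1990. Rationalizability, learning, and equilibrium in games with strategic complementarities. *Econometrica* **58** 1255–1277.

Netessine, S., N. Rudi. 2003. Centralized and competitive inventory models with demand substitution. *Operations Research* **51** 329–335.

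Parlar, M. 1988. Game theoretic analysis of the substitutable product inventory problem with random demands. *Naval Research Logistics* **35** 397–409.

Pemantle, R. 1990. Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability* **18** 698–712.

Williams, R. J. 1998. An invariance principle for semimartingale reflecting Brownian motions in an orthant. *Queueing Systems* **30** 5–25.

Zeinalzadeh, A., A. Alptekinoğlu, G. Arslan. Distribution-free learning in inventory competition. Manuscript.

Zeinalzadeh, A., A. Alptekinoğlu, G. Arslan. 2012. Learning in infinite-horizon inventory competition with total demand observations. *Proceedings of the American Control Conference*.
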